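# Ordinary and Conditional Bootstrap Likelihood Ratio Tests: A Sharp Bound with One Entangled Nuisance Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The restricted-fit bootstrap of a likelihood ratio statistic can fail at a regular null when nuisance parameters are entangled with the alternative. We bound this failure in the Gaussian limit experiment, uniformly over all closed cones of alternatives with one entangled nuisance direction. For each $\alpha\le0.05$, we find the largest nominal level at which the ordinary bootstrap test always has level $\alpha$ conditionally on the restricted fit. It is about $0.0336$ for $\alpha=0.05$ and is asymptotic to $\alpha/\sqrt2$ as $\alpha\downarrow0$. At these levels, multiplying the bootstrap $p$-value by $3/2$ therefore gives a valid test. Two constructions mark the limits of the result. The power gained by conditioning can be arbitrarily close to one, and with two entangled directions no positive nominal level guarantees conditional validity over all cones.

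## 1 Introduction

The parametric bootstrap of a likelihood ratio (LR) statistic simulates from the model fitted under the null. If a nuisance parameter determines the strength of identification, the error in that fit matters even in large samples, and the bootstrap can be inconsistent. Inconsistency alone does not say whether the test rejects slightly too often or almost always.

Tuvaandorj (2026) traces the failure at a regular null to the *entangled* nuisance directions, those along which the cone of local alternatives is not translation invariant. He restores similarity by conditioning the bootstrap on the restricted fit. Yet the ordinary bootstrap barely over-rejects in his treatment, yield-curve and break-date applications. Across 32 treatment designs, its largest reported limiting rejection probability at nominal level $0.05$ is $0.054$. Each application has a single entangled direction. We ask how much conditioning can improve on the ordinary bootstrap when the alternative is an arbitrary closed cone, and we give three answers in the Gaussian limit experiment.

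First, with one entangled direction, the gain in size is bounded. The conditional $p$-value never exceeds three times the ordinary one. For $\alpha\le0.05$, the ordinary test at nominal level
$$
\Gamma(\alpha):=\Pr\Bigl(Z_1>\sqrt{z_\alpha^2+Z_2^2}\Bigr),\qquad Z_1,Z_2\ \text{independent }\mathcal N(0,1),\tag{1.1}
$$
rejects only if the conditional test rejects at level $\alpha$ (Theorem 3.1). No larger nominal level has this property, and the worst alternative is a single ray perpendicular to the null (Proposition 3.2). The bound does not depend on the dimension, shape or smoothness of the cone, or on the strength of identification.

Second, the gain in power has no such bound. With one entangled direction, the conditional test can have power near one where the ordinary test has power near zero (Proposition 4.1).

Third, the size bound does not extend to two entangled directions. For any nominal level, there is a cone in $\mathbb R^3$ for which the conditional null rejection probability is near one on a set of fits of positive probability (Proposition 4.2).

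**Related literature.** The closest work, besides Tuvaandorj (2026), is Drton and Williams (2011). They express the asymptotic size of the bootstrap LR test in the limit experiment and compute it numerically for two-dimensional examples. Loh and Zheng (2009) study the size of bootstrap tests in normal and exponential problems. The conditional LR test originates with Moreira (2003), and DiCiccio and Young (2008) relate the ordinary bootstrap to conditional inference in regular exponential families. Under weak identification, Andrews and Cheng (2012) and Hill (2018) construct robust procedures for a given model. Zhao (2026) bounds the simulation cost of calibrating a test over all nuisance values. To our knowledge, no earlier result bounds the conditional level of the ordinary bootstrap uniformly over cones of alternatives.

The idea of repairing a $p$-value by a universal factor is familiar from Meng (1994), whose factor two concerns posterior predictive $p$-values averaged over a prior. Proposition 4.1 realizes, for an LR statistic, the conservativeness of plug-in $p$-values found by Robins, van der Vaart and Ventura (2000). Our main proof uses the inequality of Ehrhard (1983) and the facet argument of Nazarov (2003).

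Section 2 sets out the experiment, Section 3 gives the bound and Section 4 the two constructions. Section 5 treats applications. Proofs are in the Appendix.

**Notation.** We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi:=1-\Phi$, $z_\alpha:=\bar\Phi^{-1}(\alpha)$ and $x_+:=\max(x,0)$. The letters $Z$ and $W$ denote independent standard normal vectors. A cone is a set closed under multiplication by nonnegative scalars, and $d(z,C)$ is the Euclidean distance from $z$ to $C$.

## 2 The limit experiment

We observe $(t,w)\in\mathbb R^d\times\mathbb R^k$, normal with identity covariance. Under the null, the mean lies in $L:=\mathbb R^d\times\{0\}$, which we identify with $\mathbb R^d$. Under the alternative, it lies in a closed cone $C\supset L$, which need not be convex. The restricted fit is $t$, and the LR statistic is
$$
T(t,w):=\|w\|^2-d((t,w),C)^2=\sup_{u\in C,\ \|u\|=1}\bigl(u'(t,w)\bigr)_+^2-\|t\|^2 .\tag{2.1}
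$$
For $c\ge0$, let
$$
S(c\,|\,t):=\Pr(T(t,W)>c),\qquad S^*(c\,|\,t):=\Pr(T(t+Z,W)>c).
$$
The first is the null tail probability given the fit, whatever the nuisance parameter. The second is the tail probability computed by the ordinary bootstrap. Evaluated at $c=T(t,w)>0$, they are the conditional and ordinary $p$-values. The corresponding tests reject when $T$ exceeds
$$
c_\alpha(t):=\min\{c\ge0:S(c\,|\,t)\le\alpha\},\qquad c^*_\alpha(t):=\min\{c\ge0:S^*(c\,|\,t)\le\alpha\}.
$$

Following Tuvaandorj (2026, Theorem 5.2), let $L_s:=\{h\in L:C+h=C\}$. This is a subspace. The *number of entangled directions* $d_e$ is the dimension of its orthogonal complement $L_e$ in $L$. Because $C=L_s+(C\cap L_s^\perp)$, the statistic $T$ is also the LR statistic for $L_e$ against $C\cap L_s^\perp$. We may therefore take $d=d_e$. If $d_e=0$, then $S=S^*$.

**Example: a perpendicular ray.** Let $d=k=1$ and $C=L\cup(\{0\}\times[0,\infty))$. Then $T(t,w)=(w_+^2-t^2)_+$, so
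$$
S(c\,|\,t)=\bar\Phi\bigl(\sqrt{c+t^2}\bigr),\qquad S^*(c\,|\,t)=\mathrm E\,\bar\Phi\bigl(\sqrt{c+(t+Z)^2}\bigr).\tag{2.2}
$$
At $t=0$, every perturbation of the fit lowers the tail probability. In particular, $S(z_\alpha^2\,|\,0)=\alpha$, whereas $S^*(z_\alpha^2\,|\,0)=\Gamma(\alpha)$.

## 3 A sharp bound

### 3.1 One entangled direction

**Theorem 3.1 (Lower bound for the ordinary bootstrap).** *Let $C\supset L$ be a closed cone with $d_e\le1$. For all $t\in L$ and $c\ge0$:*

*(a) $S^*(c\,|\,t)\ge S(c\,|\,t)/3$.*

*(b) If $0<\alpha\le0.05$ and $S(c\,|\,t)>\alpha$, then $S^*(c\,|\,t)>\Gamma(\alpha)$.*

*Hence, for $0<\alpha\le0.05$, we have $c^*_{\Gamma(\alpha)}(t)\ge c_\alpha(t)$ for every $t$. The ordinary test at nominal level $\Gamma(\alpha)$ thus has null rejection probability at most $\alpha$, both given the fit and unconditionally.*

**Proposition 3.2 (Sharpness).** *Let $C$ be the cone of the example.*

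*(a) If $0<\alpha<1/2$, the ordinary test at any nominal level above $\Gamma(\alpha)$ has conditional null rejection probability above $\alpha$ for all $t$ near zero.*

*(b) At mean zero, the unconditional rejection probability of the ordinary test at nominal level $\alpha$ is $(2/\sqrt3+o(1))\alpha$ as $\alpha\downarrow0$.*

Table 1 evaluates (1.1). The ratio $\alpha/\Gamma(\alpha)$ decreases to $\sqrt2$ as $\alpha\downarrow0$ (Section A.1), so $\Gamma(\alpha)>2\alpha/3$ for $\alpha\le0.05$. This gives the factor $3/2$. Since the guarantee is conditional, it survives any screening on the restricted fit, such as reporting the test only when the fit suggests strong identification.

**Table 1.** Largest nominal level that guarantees conditional level $\alpha$ when $d_e=1$

| $\alpha$ | $0.05$ | $0.025$ | $0.01$ | $\downarrow0$ |
|---|---|---|---|---|
| $\Gamma(\alpha)$ | $0.03357$ | $0.01697$ | $0.00685$ | |
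| $\alpha/\Gamma(\alpha)$ | $1.49$ | $1.47$ | $1.46$ | $\sqrt2$ |

The proof writes the event $T(t,W)>c$ as a union of half-spaces in $W$, with thresholds that are hyperbolas in $t$. Curvature of a threshold makes the bootstrap understate the tail. Slope works in the opposite direction, because the Gaussian tail is convex. With one entangled direction, a hyperbola that is more curved than that of the example has enough slope to compensate. Ehrhard's inequality carries this comparison from single half-spaces to their union.

### 3.2 The bound in a sample

Let $\mathrm{LR}_n$ be the sample statistic, $\hat H_n$ the standardized local position of the restricted fit and $\mathcal L_n^*$ the ordinary bootstrap distribution. Put $\hat p_n:=\mathcal L_n^*([\mathrm{LR}_n,\infty))$, and let $\mathcal L_t$ be the distribution of $T(t+Z,W)$.

**Assumption 1.** *Along the null sequence considered, $(\mathrm{LR}_n,\hat H_n)$ converges in distribution to $(T(h+Z,W),h+Z)$ for some $h\in L$. The bounded-Lipschitz distance between $\mathcal L_n^*$ and $\mathcal L_{\hat H_n}$ tends to zero in probability.*

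By Lemma 5.1 of Tuvaandorj (2026) and contiguity, this holds along every convergent root-$n$ drift of a regular null that satisfies his score representation.

**Corollary 3.3.** *Suppose Assumption 1 holds, $d_e\le1$, $0<\alpha\le0.05$ and $c_\alpha(t)>0$ for all $t$. For every closed $A\subset L$,*
$$
\limsup_{n\to\infty}\Pr\bigl(\hat p_n\le\Gamma(\alpha),\ \hat H_n\in A\bigr)\le\alpha\Pr(h+Z\in A).
$$

The test uses unweighted bootstrap draws and needs no bandwidth.

## 4 Where conditioning is needed

Theorem 3.1 has no converse. The ordinary bootstrap can be conservative enough to lose almost all power.

**Proposition 4.1 (Loss of power).** *Let $0<\alpha<1/2$ and $\epsilon>0$. There are a dimension $k$, a closed cone $C\supset L$ with $d=1$ and a mean in $C$ at which the level-$\alpha$ conditional test has power above $1-\epsilon$, while the ordinary test at nominal level $\alpha$ has power below $\epsilon$.*

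The theorem also depends on $d_e\le1$. With a second entangled direction, the cone can vary freely with the angle of $t$.

**Proposition 4.2 (Two entangled directions).** *Let $0<\alpha<1/2$ and $\epsilon>0$. There are a closed cone $C\supset L$ with $d=2$ and $k=1$, and a point $h\in L$, such that*
$$
\{t:S(c^*_\alpha(t)\,|\,t)>1-\epsilon\}
$$
*has $\mathcal N(h,I_2)$-probability above $2\alpha-\epsilon$.*

Thus no reduction of the nominal level gives conditional validity for all such cones. The factor $3/2$ fails for them even unconditionally.

## 5 Applications

**An endogenous binary treatment.** In the model of Han and McCloskey (2019), only the effect of the instrument on take-up is entangled. Under the conditions of Tuvaandorj (2026, Proposition 6.2), his proof also shows that $c_\alpha(t)>0$. By Corollary 3.3, the ordinary bootstrap at nominal level $0.0335$ has asymptotic level at most $0.05$ along bounded root-$n$ drifts of that effect from zero.

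**A nonlinear regressor.** Let $y=X\delta+\beta g(\pi)+\varepsilon$, with fixed regressors, scalar $\beta$ and $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$ for known $\sigma$. For $H_0:\pi=\pi_0$, this is exactly the experiment of Section 2, with $C$ the closure of the set of means. The columns of $X$ lie in $L_s$, so $d_e\le1$. Inverting the ordinary bootstrap LR test at nominal level $0.0335$ therefore gives a confidence set for $\pi$ with coverage at least $0.95$. This holds for every $n$, $\beta$ and $g$, including threshold, kink and break-date regressors.

## 6 Conclusion

With one entangled direction, a fixed adjustment of the nominal level makes the ordinary bootstrap LR test conditionally valid, and for $\alpha\le0.05$ the best adjustment is $\Gamma(\alpha)$. Conditioning can still gain almost full power, and no such adjustment replaces it when two directions are entangled.

Two constants remain undetermined. For target levels above $0.05$, we give only the factor three. Also, sharpness refers to the conditional level. For the unconditional level with $d_e=1$, our results place the worst-case inflation between $2/\sqrt3$ and $\sqrt2$ as $\alpha\downarrow0$.

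## Appendix A: Proofs

In Sections A.1–A.4, $d=1$ and $Z$ is scalar. Integrals without limits are over $u\in(0,1)$.

### A.1 Gaussian inequalities

Let $\gamma$ be standard Gaussian measure. We use four known facts.

* The function $\Phi^{-1}\circ\gamma$ is concave under Minkowski combinations of convex sets (Ehrhard, 1983).
* Replacing a set by its $\delta$-neighborhood raises $\Phi^{-1}\circ\gamma$ by at least $\delta$ (the isoperimetric inequality; Borell, 1975).
* The hazard $\lambda:=\phi/\bar\Phi$ satisfies $\sqrt y\,\lambda(\sqrt y)\le(y^2+6y+3)/(y+5)$ for $y>0$ (the fourth convergent of Laplace's continued fraction).
* For $y\ge0$, $\bar\Phi(\sqrt y)=\pi^{-1}\int_0^{\pi/2}e^{-\ell y/2}\,d\varphi$, where $\ell:=1/\sin^2\varphi\ge1$ (Craig, 1991).

The last shows that $y\mapsto\bar\Phi(\sqrt y)$ is log-convex and that, for $\kappa\ge0$,
$$
\mathrm E\,\bar\Phi\bigl(\sqrt{y+\kappa Z^2}\bigr)=\frac1\pi\int_0^{\pi/2}\frac{e^{-\ell y/2}}{\sqrt{1+\kappa\ell}}\,d\varphi .\tag{A.1}
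$$
So, for $\alpha\le1/2$, $\Gamma(\alpha)/\alpha$ is an average of $(1+\ell)^{-1/2}$ with weights proportional to $e^{-\ell z_\alpha^2/2}$. It increases to $1/\sqrt2$ as $\alpha\downarrow0$. In particular, $\Gamma(\alpha)\le\alpha/\sqrt2$.

Fix unit vectors $e_1,\dots,e_N\in\mathbb R^k$. For $b\in(0,\infty)^N$, let
$$
K(b):=\{w:e_i'w\le b_i\ \text{for all }i\},\qquad G(b):=1-\gamma(K(b)),\qquad f(b):=\bar\Phi^{-1}(G(b)).
$$

**Lemma A.1.** *The function $f$ is concave and nondecreasing, and $f(b)\le\min_ib_i$. For $0<\kappa\le1$:*

*(a) $f(\kappa b)\le\kappa f(b)$.*

*(b) If $\bar\Phi(\tilde b_i)\ge\kappa\bar\Phi(b_i)$ for all $i$, then $G(\tilde b)\ge\kappa G(b)$.*

*Proof.* Concavity is Ehrhard's inequality, and the other two initial claims follow from inclusions. The set $K(b)$ contains the neighborhood of $K(\kappa b)$ of radius $(1-\kappa)\min_ib_i$. Hence $f(b)\ge f(\kappa b)+(1-\kappa)f(b)$, which is (a).

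For (b), define $b(s)$, $s\ge0$, by $\bar\Phi(b_i(s))=e^{-s}\bar\Phi(b_i)$. The order of the thresholds is constant along this path, so we may discard redundant constraints and take the $e_i$ distinct. Let $\pi_i$ be the probability of the facet $F_i$ of $K(b(s))$ given $e_i'W=b_i(s)$. Then $-\partial G/\partial b_i=\phi(b_i(s))\pi_i$.

Following Nazarov (2003), consider the sets $\operatorname{relint}F_i+(0,\infty)e_i$ for which $\pi_i>0$. They lie outside $K(b(s))$, they are disjoint because nearest points are unique, and they have measures $\bar\Phi(b_i(s))\pi_i$. Therefore
$$
-\frac d{ds}G(b(s))=\sum_i\bar\Phi(b_i(s))\pi_i\le G(b(s)).
$$
Integrate up to $s=-\log\kappa$ and use $\tilde b\le b(s)$. ∎

Let $r(u):=\Phi^{-1}((1+u)/2)$, the quantile function of $|Z|$. For $0<v_0<1$, let
$$
\omega_{v_0}(u):=v_0^{-1/2}\exp\bigl(-(1/v_0-1)r(u)^2/2\bigr).
$$
This is a decreasing probability density on $(0,1)$, under which $r$ is distributed as $\sqrt{v_0}\,|Z|$.

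**Lemma A.2.** *Let $\psi$ be convex with at most linear growth, and let $q$ be the quantile function of $\psi(Z)$. If $v_0\le v<1$ and $m^2\le(1-v)\log(v/v_0)$, then*
$$
\int\omega_{v_0}q\le\mathrm E\,\psi(m+\sqrt vZ).
$$

*Proof.* The right side is nondecreasing in $v$, so we may lower $v$ until $m^2=(1-v)\log(v/v_0)$. The density of $\mathcal N(m,v)$ relative to $\mathcal N(0,1)$, evaluated at $Z$, is then
$$
R:=v_0^{-1/2}e^{-Y^2/2},\qquad Y:=\sqrt{1/v-1}\,\bigl|Z-m/(1-v)\bigr|.
$$
Let $R_0:=v_0^{-1/2}e^{-Y_0^2/2}$ with $Y_0:=\sqrt{1/v_0-1}\,|Z|$. The decreasing rearrangement of $R_0$ is $\omega_{v_0}$.

The log ratio of the densities of $Y$ and $Y_0$ has the form $a_0+a_1y^2+\log\cosh(a_2y)$, which is concave in $y^2$. So the set where the density of $R$ exceeds that of $R_0$ is an interval. A convex function minus its chord over this interval is nonpositive inside it and nonnegative outside. Since $\mathrm ER=\mathrm ER_0$, it follows that $R$ is below $R_0$ in convex order.

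Thus the decreasing rearrangement $R^\downarrow$ satisfies $\int_0^uR^\downarrow\le\int_0^u\omega_{v_0}$, with equality at $u=1$. As $q$ is nondecreasing, $\int\omega_{v_0}q\le\int R^\downarrow q$. The rearrangement inequality bounds this by $\mathrm E[R\psi(Z)]$. ∎

Define
$$
M(b):=\mathrm E\sqrt{b^2+Z^2/2},\qquad j(y):=\frac2{1+\sqrt{1+y}},\qquad H_c(v):=\mathrm E\bigl[vZ^2j(vZ^2/c)\bigr].
$$
Then $M(b)=b+H_{b^2}(1/2)/(2b)$. The function $j$ is convex and decreasing with $j(0)=1$. Hence $H_c(v)$ increases in $c$ and $H_c(v)/v$ decreases in $v$. Jensen's inequality with weight $Z^2$ gives $v\,j(3v/c)\le H_c(v)\le v$.

**Lemma A.3.** *The ratio $\bar\Phi(M(b))/\bar\Phi(b)$ is nondecreasing for $b\ge\sqrt{2.7}$.*

*Proof.* Put $y:=b^2$, $Y:=\sqrt{y+Z^2/2}$ and $\Lambda(y):=\sqrt y/\lambda(\sqrt y)$. We need $\lambda(M)M'\le\lambda(b)$, that is, $MM'/b\le\Lambda(M^2)/\Lambda(y)$.

We have $\operatorname{Var}Y\le\operatorname{Var}(Z^2/2)/(4y)=1/(8y)$, so $M^2\ge y+0.45$. With $\tilde Y$ an independent copy of $Y$,
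$$
\frac{MM'}b=\mathrm E[Y]\,\mathrm E[1/Y]=1+\mathrm E\frac{(Y-\tilde Y)^2}{2Y\tilde Y}\le1+\frac1{8y^2}.
$$
The bound on $\lambda$ gives
$$
(\log\Lambda)'(y)=\frac{1+y-\sqrt y\,\lambda(\sqrt y)}{2y}\ge\frac1{y(y+5)},\qquad\text{so}\qquad\frac{\Lambda(M^2)}{\Lambda(y)}\ge1+\frac{0.45}{(y+0.45)(y+5.45)}.
$$
The last fraction times $y^2$ is increasing and exceeds $1/8$ at $y=2.7$. ∎

### A.2 Reduction to hyperbolas

Let $\tau_c(t):=\sqrt{c+t^2}$. A unit vector in $C\setminus L$ has the form $(\tanh x,\,e/\cosh x)$ with $x\in\mathbb R$ and $\|e\|=1$. By (2.1), $T(t,w)>c$ if and only if some such pair $(x,e)$ satisfies
$$
e'w>\psi_x(t):=\tau_c(t)\cosh x-t\sinh x .
$$
For fixed $(c,t)$, this union of open half-spaces is a countable union. So $S(c\,|\,t)$ is the supremum of the probabilities of its finite subunions.

Fix $c>0$, $t$ and finitely many pairs $(x_i,e_i)$. With $\xi(t):=\operatorname{arsinh}(t/\sqrt c)$, we have $\psi_x(t)=\sqrt c\cosh(x-\xi(t))$. The function $\psi_x$ is convex, and for $y\ge\sqrt c$,
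$$
\{\psi_x\le y\}\ \text{is an interval of length}\ 2\cosh x\,\sqrt{y^2-c}\ \ge\ 2\sqrt{y^2-c}.\tag{A.2}
$$
Let $b_i:=\psi_{x_i}(t)$, and let $q_i$ be the quantile function of $\psi_{x_i}(t+Z)$.

Given $W=w$, the probability that $\psi_{x_i}(t+Z)<e_i'w$ for some $i$ is at least the largest of the individual probabilities. That maximum is the length of $\{u:q_i(u)<e_i'w\text{ for some }i\}$. Integrating over $w$ gives
$$
S^*(c\,|\,t)\ge\int G(q(u))\,du.\tag{A.3}
$$

*Proof of Theorem 3.1(a).* For $y>0$, the interval $\{z:\psi_{x_i}(t+z)\le\sqrt{b_i^2+y^2/4}\}$ contains zero and has length at least $y$, by (A.2). Its Gaussian measure is thus at least $u:=\Phi(y)-1/2$. So $q_i(u)\le\sqrt{b_i^2+y^2/4}$, and log-convexity gives $\bar\Phi(q_i(u))\ge2\bar\Phi(y/2)\bar\Phi(b_i)$. By Lemma A.1(b) and (A.3),
$$
S^*(c\,|\,t)\ge G(b)\int_0^\infty2\bar\Phi(y/2)\phi(y)\,dy=\frac{\arctan2}{\pi}\,G(b)\ge\frac{G(b)}3 .
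$$
Take the supremum over finite families. The case $c=0$ follows by letting $c\downarrow0$. ∎

For the sharp bound, we replace $\bar\Phi$ in (A.3) by its tangents at points $g(u)$. We set $\phi(\infty)=0$ and $0\cdot\infty=0$.

**Lemma A.4.** *Let $g:(0,1)\to[\sqrt2,\infty]$ be nondecreasing with finite infimum $g_0$. Put $\omega:=\phi(g)/\int\phi(g)$ and $\bar q:=\int\omega q$. Suppose that $\omega\le2$ and*
$$
f(\bar q)\le\int\omega g\le\sqrt{g_0^2+3/4}.
$$
*Then $S^*(c\,|\,t)\ge\min\{\int\bar\Phi(g),\,0.036\}$.*

*Proof.* Let $a\ge0$ be a supergradient of $f$ at $\bar q$, and put
$$
F(z):=f(\bar q)+a'\bigl(q(\Phi(z))-\bar q\bigr).
$$
By (A.3), $S^*\ge\mathrm E\,\bar\Phi(F(Z))$. Ehrhard's inequality on the line shows that $y\mapsto\Phi^{-1}(\Pr(\psi_{x_i}(t+Z)\le y))$ is concave. Its inverse $q_i\circ\Phi$ is therefore convex, and $F$ is convex and nondecreasing.

With $g$ evaluated at $\Phi(z)$, let $J(z):=\bar\Phi(g)+\phi(g)(g-F(z))$. Since $\int\omega\,(F\circ\Phi^{-1})=f(\bar q)$, we have $\mathrm EJ(Z)\ge\int\bar\Phi(g)$. Convexity of $\bar\Phi$ on $[0,\infty)$ gives $\bar\Phi(F)\ge J$ wherever $F\ge0$. It remains to treat the set $\{F<0\}$, on which $\bar\Phi(F)>1/2$.

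If that set has probability at least $0.072$, then $S^*\ge0.036$. Otherwise it is empty or equals $(-\infty,z_0)$ with $z_0<-1.46$. In the latter case, $F(z)\ge\sigma(z-z_0)$ for a subgradient $\sigma\ge0$. Because $\omega\le2$, we have $\int\omega\,\Phi^{-1}\ge-2\phi(0)>-0.8$. Hence $0.66\,\sigma\le f(\bar q)\le\sqrt{g_0^2+3/4}$.

For $g\ge g_0\ge\sqrt2$, this gives $\phi(g)\sigma<0.37$, and also $\bar\Phi(g)+g\phi(g)<0.29$. Moreover,
$$
\mathrm E[z_0-Z\,|\,Z<z_0]\le\lambda(1.46)-1.46<1/2.
$$
So $\mathrm E[J(Z)\,|\,Z<z_0]<0.29+0.185<1/2$, and $\mathrm E\,\bar\Phi(F(Z))\ge\mathrm EJ(Z)$. ∎

### A.3 Expansion of a threshold

At a point $\mu$, write
$$
\tau:=\tau_c(\mu),\qquad\rho:=\mu/\tau,\qquad s:=\sqrt{1-\rho^2}=\sqrt c/\tau,\qquad\theta:=\tanh(x-\xi(\mu)).
$$
Then $\psi_x(\mu)^2=c/(1-\theta^2)$, $\psi_x'(\mu)=-\theta\psi_x(\mu)/\tau$ and $\cosh x=(1+\theta\rho)\tau\psi_x(\mu)/c$. Consequently,
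$$
\psi_x(\mu+z)=\psi_x(\mu)\left[1+\frac{(1+\theta\rho)\Delta(z)-2\theta s\sqrt c\,z}{2c}\right],\tag{A.4}
$$
where
$$
\Delta(z):=2\tau\bigl(\tau_c(\mu+z)-\tau-\rho z\bigr)=\frac{2\tau s^2z^2}{\tau_c(\mu+z)+\tau+\rho z}\ge\frac{s^2z^2}{1+|z|/\sqrt c}.\tag{A.5}
$$

**Lemma A.5.** *For $v>0$, $\ \mathrm E\,\Delta(\sqrt vZ)\le s^2H_c(v)+1.07\,s\rho^2v^{3/2}/\sqrt c$.*

*Proof.* With $Y:=\sqrt{\tau^2+z^2}$, we have $\tau_c(\mu\pm z)=Y\sqrt{1\pm2\mu z/Y^2}$. The average of these two values is at most $Y-\mu^2z^2/(2Y^3)$. Convexity of $j$ gives $j(z^2/\tau^2)\le s^2j(z^2/c)+\rho^2$. Therefore
$$
\frac{\Delta(z)+\Delta(-z)}2\le z^2j(z^2/\tau^2)-\rho^2z^2\frac{\tau^3}{Y^3}\le s^2z^2j(z^2/c)+\rho^2z^2\bigl(1-(1+z^2/\tau^2)^{-3/2}\bigr).
$$
Next, $1-(1+y^2)^{-3/2}\le2y/3$ for $y\ge0$. Indeed, $(1-2y/3)^2(1+y^2)^3$ equals one at zero, and its only interior local maximum on $[0,3/2]$, at $(9+\sqrt{17})/16$, is below $0.97$. Now use $\tfrac23\mathrm E|Z|^3<1.07$ and $1/\tau=s/\sqrt c$. ∎

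### A.4 Proof of Theorem 3.1(b)

We show that $S(c\,|\,t)>\alpha$ implies $S^*(c\,|\,t)\ge\Gamma(\alpha)$ whenever $\zeta:=z_\alpha\ge\sqrt{2.7}$. Since $\bar\Phi(\sqrt{2.7})>0.05$ and $\Gamma$ is strictly increasing, applying this to a slightly larger $\alpha$ gives the strict inequality. In this range, $\Gamma(\alpha)\le\alpha/\sqrt2<0.036$.

Choose a finite family whose union has probability above $\alpha$. Then raise $c$ until that probability equals $\alpha$, which cannot increase $S^*(c\,|\,t)$. We now have $c>0$, $f(b)=\zeta$ and $b_i\ge\zeta$ for all $i$.

The four cases below depend only on $c$ and $|t|$. Within each, we bound the $q_i$ one at a time. Replacing $(x_i,t)$ by $(-x_i,-t)$ changes neither $b_i$ nor $q_i$, so in each such bound we may assume that $x:=x_i\ge\xi(t)$.

**Case 1: $c\ge2$.** Take $g:=\sqrt{\zeta^2+r^2}$. Then $\omega=\omega_{1/2}$, $\int\omega g=M(\zeta)$ and $\int\bar\Phi(g)=\Gamma(\alpha)$. We claim that
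$$
\bar q_i\le M(b_i).\tag{A.6}
$$
Given the claim, Lemmas A.3 and A.1(b) yield $G(\bar q)\ge\bar\Phi(M(\zeta))$. Thus $f(\bar q)\le M(\zeta)\le\sqrt{\zeta^2+1/2}$, and Lemma A.4 finishes this case.

For $0\le m\le0.3$, let $v:=\tfrac12+\tfrac53m^2$ and $\mu:=t+m$. The inequality $\tfrac35(v-\tfrac12)\le(1-v)\log2v$ holds at $v=0.5$ and $v=0.65$, and between them by concavity. By Lemma A.2, it therefore suffices to find $m\in[0,0.3]$ with
$$
\mathrm E\,\psi_x(\mu+\sqrt vZ)\le M(\psi_x(t)).\tag{A.7}
$$
Let $x^*:=\xi(t+0.3)+\operatorname{artanh}0.3$.

*Step 1: $\xi(t)\le x\le x^*$.* By continuity, we can choose $m$ with $x=\xi(t+m)+\operatorname{artanh}m$. Then $\theta=m$ at $\mu$. Put $H:=H_c(1/2)\in[0.43,0.5]$ and $a:=\psi_x(\mu)\in[\sqrt c,\psi_x(t)]$. The function $M$ is convex, and $M'(a)\ge a/\sqrt{a^2+1/2}>0.89$. Hence
$$
M(\psi_x(t))\ge a+\frac H{2a}+0.89\,(\psi_x(t)-a).
$$
By (A.4), inequality (A.7) follows from
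$$
(1+m\rho)\bigl[\mathrm E\Delta(\sqrt vZ)-0.89\,\Delta(-m)\bigr]\le(1-m^2)H+1.78\sqrt c\,s\,m^2.\tag{A.8}
$$

We have $H_c(v)\le2vH$. Also $1.07v^{3/2}/(0.43\sqrt2)\le\tfrac58+\tfrac{10}3m^2$, which holds at both end points and hence throughout, by convexity in $m^2$. By (A.5), $0.89\,\Delta(-m)\ge\tfrac43Hs^2m^2$. So Lemma A.5 bounds the bracket in (A.8) by $sHB$, where
$$
B:=s(1+2m^2)+\rho^2\bigl(\tfrac58+\tfrac{10}3m^2\bigr)\le1.18s+0.925(1-s^2)<\tfrac32 .
$$
As $1.78\sqrt c\ge5H$, it is enough to show that $(1+m\rho)B\le(1-m^2)/s+5m^2$. Using $1/s=s+\rho^2/s$, and then $s\le1-\rho^2/2$ and $1/s\ge1+\rho^2/2$,
$$
\begin{aligned}
\frac{1-m^2}s+5m^2-B&=m^2(5-3s)+\rho^2\Bigl(\frac{1-m^2}s-\frac58-\frac{10}3m^2\Bigr)\\
&\ge2m^2+\tfrac38\rho^2+0.45\rho^4-\tfrac{17}6m^2\rho^2\\
&\ge\tfrac32m^2+\tfrac38\rho^2\ \ge\ \tfrac32m|\rho|\ \ge\ m\rho B .
\end{aligned}
$$
The third line uses $\tfrac{17}6m^2\rho^2\le0.85\,m\rho^2\le\tfrac12m^2+0.45\rho^4$. This proves (A.7).

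*Step 2: $x>x^*$.* Keep $m=0.3$ and $v=0.65$. Write $\psi_x=(e^xp_-+e^{-x}p_+)/2$, where $p_\pm(y):=\tau_c(y)\pm y>0$. Let
$$
\delta_\pm:=\mathrm E\,p_\pm(\mu+\sqrt vZ)-p_\pm(t).
$$
Since $p_+$ is convex and increasing, $\delta_+\ge0$.

For $\delta_-$, we use the comparison of risk aversion of Pratt (1964). At every point, with $\rho$ evaluated there,
$$
-\frac{p_-''}{p_-'}=\frac{(1+\rho)\sqrt{1-\rho^2}}{\sqrt c}\le\frac{3\sqrt3}{4\sqrt2}<\frac{12}{13}=\frac{2m}v .
$$
So $p_-(t+z)$ is a concave function of $e^{-2mz/v}$. That exponential has mean one when $z\sim\mathcal N(m,v)$, and Jensen's inequality gives $\delta_-\le0$.

It follows that
$$
\psi_x(t)\bigl[\mathrm E\,\psi_x(\mu+\sqrt vZ)-\psi_x(t)\bigr]=\tfrac14\bigl(e^{2x}p_-(t)\delta_-+e^{-2x}p_+(t)\delta_+\bigr)+\text{const}
$$
is nonincreasing in $x$. In contrast, $\psi_x(t)[M(\psi_x(t))-\psi_x(t)]=H_{\psi_x(t)^2}(1/2)/2$ is nondecreasing for $x\ge\xi(t)$. Thus (A.7) extends from $x^*$ to every larger $x$, which proves (A.6).

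**Case 2: $1\le c<2$.** Take $g_0^2:=\zeta^2-0.58\ge2.12$ and $g:=\sqrt{g_0^2+\tfrac{18}7r^2}$. Then $\omega=\omega_{0.28}\le2$ and $\int\omega g=\mathrm E\sqrt{g_0^2+0.72Z^2}$. The variance bound used in Lemma A.3 gives
$$
\zeta^2\le g_0^2+0.72-\frac{0.72^2}{2g_0^2}\le\Bigl(\int\omega g\Bigr)^2\le g_0^2+0.72 .
$$
The function $\ell\mapsto\log\frac{1+18\ell/7}{1+\ell}$ is concave, vanishes at zero and is below $0.58$ at one. It is therefore at most $0.58\,\ell$ for $\ell\ge1$, and (A.1) gives $\int\bar\Phi(g)\ge\Gamma(\alpha)$. By Lemma A.4, it suffices to prove $\bar q_i\le b_i$.

Lemma A.2 applies with $m=0.4$ and $v=0.36$, because $0.64\log(9/7)>0.16$. By (A.4) at $\mu=t+0.4$, we need
$$
(1+\theta\rho)B\le0.8\,\theta a,\qquad\text{where }a:=\sqrt c,\quad B:=\frac{\mathrm E\Delta(0.6Z)-\Delta(-0.4)}s.\tag{A.9}
$$
Since $b_i^2\ge2.7$ and $\xi'\le1/a$, we have $x-\xi(\mu)\ge\operatorname{arcosh}(\sqrt{2.7}/a)-0.4/a$. Hence
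$$
\frac{0.8\,\theta a}{1+\theta}=0.4a\bigl(1-e^{-2(x-\xi(\mu))}\bigr)\ge D(a):=0.4a-\frac{0.4\,a^3e^{0.8/a}}{\bigl(\sqrt{2.7}+\sqrt{2.7-a^2}\bigr)^2}.
$$
On $[1,\sqrt2]$, the subtracted term is a product of positive increasing convex functions, so $D$ is concave. Its end values satisfy $D(1)>0.297$ and $D(\sqrt2)>0.241$. In particular, $\theta>0.27$ and $0.8\,\theta a>0.3$.

If $\rho<0$, Lemma A.5 and (A.5) give $B\le0.246s+0.232(1-s^2)<0.3$. So (A.9) holds.

If $\rho\ge0$, then $\tau_c(\mu-0.4)\le\tau+0.08/\tau$, so $\Delta(-0.4)\ge0.16s^2/1.04$. Lemma A.5 now gives
$$
B\le0.207s+\frac{0.232}a(1-s^2)\le\frac{0.232}a+0.047a .
$$
The right side is convex in $a$. It is below $0.280$ at $a=1$ and below $0.231$ at $a=\sqrt2$. Hence $B\le D(a)$, and (A.9) holds again.

In the last two cases, we use Section A.3 at $\mu=t$. There $\theta=\sqrt{1-c/b_i^2}>0.79$.

**Case 3: $c<1$ and $\tau\ge2$.** The interval $I:=[-2/3,7/4]$ has Gaussian measure $u_0>0.7074>1/\sqrt2$. Take $g:=\zeta$ on $(0,u_0]$ and $g:=\infty$ elsewhere. Then $\int\omega g=\zeta$ and $\int\bar\Phi(g)=u_0\alpha\ge\Gamma(\alpha)$. By Lemma A.4, it again suffices to prove $\bar q_i\le b_i$.

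We have $u_0\bar q_i=\int_0^{u_0}q_i\le\int_I\psi_x(t+z)\phi(z)\,dz$. On $I$, $\tau_c(t+z)\ge\tau+\rho z>0$, so $\Delta(z)\le s^2z^2/(1+\rho z/\tau)$. By (A.4), it is enough to show that
$$
\int_I\frac{1+\theta\rho}{1+\rho z/\tau}\,z^2\phi(z)\,dz\le2\theta\tau\int_Iz\phi(z)\,dz .
$$
The fraction is monotone in $\rho\in[-1,1]$. Its values at $\rho=\pm1$ show that it is at most $2$ for $z\ge0$ and at most $3$ for $z<0$. Also
$$
\int_0^{7/4}z^2\phi(z)\,dz<0.309,\qquad\int_{-2/3}^0z^2\phi(z)\,dz<0.035,\qquad\int_Iz\phi(z)\,dz>0.233 .
$$
The left side is therefore below $0.723$, and the right side is above $0.736$.

**Case 4: $c<1$ and $\tau<2$.** With $\eta:=\xi(t+z)-\xi(t)$, we have $\psi_x(t+z)/b_i=\cosh\eta-\theta\sinh\eta$. This ratio is below $0.85$ when $e^\eta=5/4$ and below $0.76$ when $e^\eta=3/2$. Convexity of $p_+$ gives $e^\eta=p_+(t+z)/p_+(t)\ge1+z/2$ for $z\ge0$.

For $\kappa=0.76$, $0.85$ and $1$, consider the intervals $\{z:\psi_x(t+z)\le\kappa b_i\}$. Their left end points are nonnegative and at most $1$, $1/2$ and $0$, respectively. By (A.2), their lengths are at least $1.49$, $1.95$ and $2.6$. Their Gaussian measures therefore exceed $0.15$, $0.30$ and $0.49$. By (A.3) and Lemma A.1(a),
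$$
S^*(c\,|\,t)\ge0.15\,\bar\Phi(0.76\zeta)+0.15\,\bar\Phi(0.85\zeta)+0.19\,\bar\Phi(\zeta).
$$
Because $\lambda$ is increasing, $\bar\Phi(\kappa\zeta)/\bar\Phi(\zeta)$ increases in $\zeta$. At $\zeta=\sqrt{2.7}$, it exceeds $2.1$ for $\kappa=0.76$ and $1.6$ for $\kappa=0.85$. So $S^*(c\,|\,t)\ge0.745\,\alpha>\Gamma(\alpha)$. ∎

### A.5 Sharpness and the remaining results

*Proof of Proposition 3.2.* (a) Let $\alpha'>\Gamma(\alpha)$. By (2.2) and continuity, there is $c<z_\alpha^2$ with $S^*(c\,|\,t)<\alpha'$ and $S(c\,|\,t)>\alpha$ for all $t$ near zero. For such $t$, $c^*_{\alpha'}(t)\le c$, which gives the claim.

(b) As $c\to\infty$, the ratio $S(c\,|\,t)/\bar\Phi(\sqrt c)$, which is at most one, tends to $e^{-t^2/2}$. Hence $S(c\,|\,t)/S^*(c\,|\,t)\to\sqrt2\,e^{-t^2/4}$. For fixed $t$ and $\alpha\downarrow0$, $c^*_\alpha(t)\to\infty$, and eventually $S^*(c^*_\alpha(t)\,|\,t)=\alpha$. By Theorem 3.1(a), $S(c^*_\alpha(t)\,|\,t)/\alpha\le3$. Dominated convergence gives the limit $\sqrt2\,\mathrm Ee^{-Z^2/4}=2/\sqrt3$. ∎

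*Proof of Corollary 3.3.* The map $t\mapsto\mathcal L_t$ is weakly continuous. So $(\mathrm{LR}_n,\hat H_n,\mathcal L_n^*)$ converges in distribution to $(T(t,W),t,\mathcal L_t)$ with $t=h+Z$.

The map $(c,\mathcal L)\mapsto\mathcal L((c,\infty))$ is lower semicontinuous. By the portmanteau theorem, the upper limit in the corollary is at most the probability that $t\in A$ and $S^*(T(t,W)\,|\,t)\le\Gamma(\alpha)$. On this event, $T(t,W)\ge c_\alpha(t)$, by Theorem 3.1.

The function $T(t,\cdot)$ is convex and vanishes at zero, so its level sets at positive values are Lebesgue-null. Thus, given $t$, the probability that $T(t,W)\ge c_\alpha(t)$ is at most $\alpha$. ∎

*Proof of Proposition 4.1.* For $0<\varphi<\pi/2$, let $C:=L\cup\{(t,w):\|w\|=|t|\tan\varphi\}$. Then
$$
T(t,w)=\bigl((|t|\cos\varphi+\|w\|\sin\varphi)^2-t^2\bigr)_+ .
$$
Fix $\delta>0$. Take a mean $(t_k,w_k)\in C$ with $\|w_k\|^2=\delta\sqrt{2k}$ and $t_k=\|w_k\|\cot\varphi$, and let $k\to\infty$. Put $y:=t-t_k$ and $e:=\sqrt2(\|w\|-\sqrt k)$. Uniformly for bounded $(y,e)$,
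$$
T(t,w)=A_k+\sqrt{2k}\,\sin^2\varphi\,\bigl(e+\sqrt2\,y\cot\varphi+o(1)\bigr),
$$
with constants $A_k$.

By the central limit theorem, $e$ is asymptotically $\mathcal N(\delta,1)$ for the data and $\mathcal N(0,1)$ for null draws. The conditional test holds $y$ fixed, while the ordinary bootstrap adds an independent standard normal variable to it. Their powers therefore tend to
$$
\Phi(\delta-z_\alpha)\qquad\text{and}\qquad\Phi\Bigl(\delta-z_\alpha\sqrt{1+2\cot^2\varphi}\Bigr).
$$
Choose $\delta$ large, then $\varphi$ small, then $k$ large. ∎

*Proof of Proposition 4.2.* Choose $p\in(0,2\alpha)$ with $p>2\alpha-\epsilon$, and let $I:=\bigcup_{n\in\mathbb Z}(n\delta,(n+p)\delta)$. As $\delta\downarrow0$, $\Pr(Z_2\in I)\to p$ and $\Pr(y+Z_2\in I,\ Z_2\ge0)\to p/2$ uniformly in $y$. Fixing a small $\delta$ and keeping finitely many intervals, we obtain a bounded open set $I$ with
$$
\Pr(Z_2\in I)>2\alpha-\epsilon,\qquad\sup_y\Pr(y+Z_2\in I,\ Z_2\ge0)<\alpha .
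$$
For $\beta,R,\sigma>0$, let $g_0(y):=e^{\beta y}d(y,I^c)$. Let $g(t):=t_1g_0(Rt_2/t_1)$ if $t_1>0$ and $g(t):=0$ otherwise. The function $g$ is continuous, nonnegative and positively homogeneous. So $C:=\{(t,w):|w|\le\sigma g(t)\}$ is a closed cone containing $L$. For this cone, as $\sigma\downarrow0$,
$$
\frac{T(t,w)}{2\sigma}=\sup_{(a,b)\in C}\frac{2bw-b^2-\|t-a\|^2}{2\sigma}\longrightarrow g(t)|w| .
$$
The lower bound follows by taking $a=t$, and the upper bound from continuity and linear growth of $g$.

Take $h:=(R,0)$, so that $g(h+z)/R\to g_0(z_2)$ as $R\to\infty$. Consider data $(h+Z,W)$ with $Z_2\in I$ and $W\ne0$. Let $\hat p$ be the bootstrap probability of a statistic at least as large as the observed one, and let stars denote bootstrap noise. By Fatou's lemma,
$$
\limsup_{R\to\infty}\ \limsup_{\sigma\downarrow0}\ \hat p\le{\Pr}^*\bigl(g_0(Z_2+Z_2^*)|W^*|\ge g_0(Z_2)|W|\bigr).
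$$
As $\beta\to\infty$, the upper limit of the right side is at most $\Pr^*(Z_2+Z_2^*\in I,\ Z_2^*\ge0)<\alpha$.

The ordinary test rejects when $\hat p<\alpha$. Applying Fatou's lemma to the three limits in turn, we can make the probability that $Z_2\in I$ and the test accepts as small as we wish. By Markov's inequality, the conditional rejection probability then exceeds $1-\epsilon$ on all but an arbitrarily small part of $\{Z_2\in I\}$. ∎
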